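\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,float}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\arsinh}{arcsinh}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Ee}{\mathbb E}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\mathcal D}
\newcommand{\risk}{\mathfrak R}
\newcommand{\brho}{\bm\rho}
\newcommand{\brs}{\bm\rho_\star}
\newcommand{\btau}{\bm\tau}
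\newcommand{\bP}{\bm P}
\newcommand{\bI}{\bm I}
\newcommand{\bA}{\bm A}
\newcommand{\bV}{\bm V}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}
\newcommand{\ii}{\mathrm i}

\title{Low-Rank Quantum State Tomography with a Common Scalar Quantizer:\\ Minimax Lower Bounds and Spiral Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider recovery of a rank-$r$ state in dimension $d$ from $M$ random Pauli settings with $\ell$ shots each, when the same privately randomized $K$-level quantizer is applied to every batch average. For each fixed $K=2^b$, we prove that the minimax Frobenius error is
$d\sqrt{r/(M\ell)}+(rd/M)^{(K-1)/2}$ up to powers of $\log M$, provided that $M\gtrsim K^2rd\log^6M$ and this rate is at most $r^{-1/2}$. The lower bound covers all such quantizers and all decoders. The upper bound uses a quantizer built from a Gray code and a spiral, with a decoder that is not known to be efficient. When $M\gtrsim rd\log^{12}(M\ell)$ and $M\ell\gtrsim r^2d^2$, these results determine, to within three bits, the response length needed to match unquantized accuracy. It grows at most doubly logarithmically in $\ell/d$, whereas the earlier guarantee for hyperbolic quantization needs more than $\frac12\log_2(\ell/d)$ bits.
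\end{abstract}

\section{Introduction}

A density matrix of rank $r$ on $n$ qubits has of order $rd$ parameters, where $d=2^n$. Quantum state tomography (QST) can identify it from $M=\widetilde{\mathcal O}(rd)$ random Pauli observables \cite{gross,liu}. If each observable is measured $\ell$ times, so that $N=M\ell$ copies are used, the benchmark for the Frobenius error is $d\sqrt{r/N}$ \cite{kx}.

Cai, Huang and You \cite{chy} asked how much of this accuracy survives when each batch average is reduced to $b$ bits by a scalar quantizer with $K=2^b$ levels. Their HyperQuant rounds the average, without bias, to one of two neighboring points of a hyperbolic grid. Least squares then keeps its unquantized error bound with $\mathcal O(\log\log\ell)$ bits for $\ell\le d$, and with $\frac12\log_2(\ell/d)+\mathcal O(\log\log d)$ bits for $\ell>d$. They also prove that the grid is minimax for the scalar rounding variance. That result does not limit the error in the recovered state, because a decoder need not treat a message as a numerical approximation of the average. This leaves open \textit{how accurately a state can be recovered from $K$-level responses when both the quantizer and the decoder are chosen optimally.}

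We answer this question up to logarithmic factors, under the conditions in Table~\ref{tab}. The answer is governed by the oversampling ratio $s=M/(rd)$. With rounding to neighboring levels, quantization contributes an error of order at least $K^{-1}s^{-1/2}$, whatever the grid and the decoder. With the best quantizer, it contributes $s^{-(K-1)/2}$. Each further \emph{level} therefore gains a factor of about $\sqrt s$.

The exponent $(K-1)/2$ comes from packing the probability simplex, as it does for noisy permutation channels \cite{makur,tp}. Sending a scalar along a long folded curve goes back to Shannon and Kotel'nikov, and both spirals and digit expansions are established tools for this \cite{shannon,floor,mm}. Gray codes were used for distributed mean estimation in \cite{caiwei}. The difficulty in QST is that the scalars cannot be decoded one at a time: for $M\ll d^2$, most Pauli coefficients are observed at most once. Moreover, two states may differ slightly on nearly all observables, or substantially on a fraction $1/(rd)$ of them, and a single curve must handle both cases.

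Other work on quantized low-rank recovery uses threshold or dithered observations \cite{davenport,chen}. Nonmonotone quantizers that vary from sample to sample appear in universal quantization \cite{boufounos} and in nonadaptive one-bit mean estimation \cite{miao,ls}. We keep the architecture of \cite{chy}, in which one quantizer serves every batch and the decoder does not see its random coins. Our lower bounds on the quantization error do not apply to encoders that vary with the setting or share a dither with the decoder.

\begin{table}[H]
\centering
\caption{Frobenius error with a common $K$-level quantizer, where $s=M/(rd)\ge1$. Logarithmic factors are omitted in the first row only. Lower bounds are capped at $r^{-1/2}$.}\label{tab}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
\toprule
Method & bound & error order & conditions\\
\midrule
HyperQuant LS \cite{chy} & upper & $d\sqrt{r/N}+K^{-1}s^{-1/2}+r^{-1/2}s^{-1}$ & $K\gtrsim\log d$, $s\gtrsim\log^7d$\\
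Any quantizer (Theorem~\ref{thm:lower}) & lower & $d\sqrt{r/N}+(Cs)^{-(K-1)/2}$ & --\\
Adjacent rounding (Theorem~\ref{thm:adjacent}) & lower & $d\sqrt{r/N}+K^{-1}s^{-1/2}$ & $s\le e^d$\\
SpiralQuant (Theorem~\ref{thm:upper}) & upper & $d\sqrt{r/N}+(CK^2\log^4M/s)^{(K-1)/2}$ & $K\ge4$, $s\gtrsim K^2\log^6M$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

\begin{enumerate}[(i)]
\item We prove a lower bound on the recovery error for every common $K$-level quantizer and every decoder. A stronger bound for adjacent stochastic rounding shows that the factor $\sqrt{\ell/d}$ in the alphabet size of \cite{chy} cannot be removed by changing the grid or the decoder. See Section~\ref{sec:lower}.

\item We construct \textit{SpiralQuant} for $K\ge4$, and a monotone quantizer for $K=2$. For $s\gtrsim K^2\log^6M$ they attain the exponent $(K-1)/2$ at every shot count. For $K\ge4$ the shot-noise term has no logarithmic factor. See Section~\ref{sec:upper}.

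\item For $s\gtrsim\log^{12}N$ and $N\gtrsim r^2d^2$, we show that
\[
b=\log_2\Bigl(2+\frac{\log_+(\ell/d)}{\log s}\Bigr)+\mathcal O(1)
\]
bits per batch are necessary and sufficient for error $\mathcal O(d\sqrt{r/N})$. Requiring mean preservation costs at most two more bits. See Section~\ref{sec:tradeoff}.
\end{enumerate}

\paragraph{Notation}
The operator, Frobenius and nuclear norms are $\norm\cdot_\op$, $\norm\cdot_\F$ and $\norm\cdot_*$. We write $\Ham$ for Hamming distance, $\Hel(\bm u,\bm v)=\norm{\sqrt{\bm u}-\sqrt{\bm v}}_2$ for Hellinger distance, $\bm e_z$ for a coordinate vector, and $\log_+=\max\{\log,0\}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\mathcal O$ refer to absolute constants. Throughout, $d=2^n\ge2$, $1\le r\le d$, $M\ge rd$, and
\[
N=M\ell,\qquad s=\frac M{rd},\qquad L=\log M,\qquad\text{so that}\quad d\sqrt{\frac rN}=\sqrt{\frac d{\ell s}}.
\]
We often use Pauli orthogonality in the form $\Ee_{\bP}\Tr(\bP\bDelta)^2=\norm\bDelta_\F^2/d$.

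\section{Observation Model and Minimax Lower Bounds}\label{sec:lower}

\subsection{Problem setup}

The unknown state $\brs$ lies in the set $\D_r$ of $d\times d$ density matrices of rank at most $r$. The settings $\bP_1,\dots,\bP_M$ are independent and uniform among the $d^2$ Pauli matrices. At setting $i$ we obtain the average $\overline Y_i$ of $\ell$ independent signs with mean $\Tr(\bP_i\brs)$. We write $\Ee_x$ for expectation over such an average $\overline Y$ when the mean is $x$.

\begin{definition}
A \emph{common $K$-level quantizer} is a map $\bq=(q_0,\dots,q_{K-1})$ from $[-1,1]$ to the probability simplex. It produces messages $Z_i\sim\bq(\overline Y_i)$, independently across batches. Its \emph{response curve} is $\bp(x)=\Ee_x\bq(\overline Y)$.
\end{definition}

The map $\bq$ may depend on $(d,r,M,\ell)$. A decoder is a possibly randomized function of $\{(\bP_i,Z_i)\}_{i=1}^M$. Let $\risk(\bq)$ be the infimum of all $\varepsilon$ for which some decoder has Frobenius error at most $\varepsilon$ with probability at least $0.99$, for every $\brs\in\D_r$. The minimax error is
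\[
\risk_K=\inf_{\bq}\risk(\bq).
\]
\emph{Adjacent stochastic rounding} is the following special case. Fix a grid of $K$ points in $[-1,1]$ that includes $\pm1$, and round the input without bias to the two endpoints of its cell. HyperQuant and the uniform quantizer of \cite{chy} are of this form.

\subsection{Lower bounds for arbitrary decoders}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,C_1>0$ such that, for all $K\ge2$ and $\ell\ge1$,
\begin{equation}\label{eq:lower}
\risk_K\ge c_1\min\left\{\frac1{\sqrt r},\ d\sqrt{\frac rN}+(C_1s)^{-(K-1)/2}\right\}.
\end{equation}
\end{theorem}

Section~\ref{pf:lower} contains the proof. The term $d\sqrt{r/N}$ holds for unquantized data and is of a known type \cite{kx}; we include a short argument for completeness. The quantization term is the new part. Its proof finds two values that the response curve barely distinguishes, and builds states in which each choice between these values is probed only about $s$ times.

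Adjacent rounding uses only edges of the simplex, and so has a much larger error.

\begin{theorem}\label{thm:adjacent}
Suppose that $s\le e^d$ and that $\bq$ is adjacent stochastic rounding on any $K$-point grid. Then
\[
\risk(\bq)\gtrsim\min\left\{\frac1{\sqrt r},\ d\sqrt{\frac rN}+\frac1{K\sqrt s}\right\}.
\]
\end{theorem}

See Section~\ref{pf:adjacent} for the proof. When $N$ is a large multiple of $r^2d^2$ or more, such a quantizer therefore needs $K\gtrsim\sqrt{\ell/d}$ to reach error $\mathcal O(d\sqrt{r/N})$. For $\ell>d$, this is within a factor $\log d$ of the sufficient condition in \cite{chy}.

\section{Spiral Quantization and Recovery}\label{sec:upper}

We first give a property of the response curve that is sufficient for recovery. We then construct quantizers that have it.

\subsection{Secant fields and the comparison decoder}

\begin{definition}\label{def:field}
Let $H\ge1$ and $\alpha,\beta>0$. An \emph{$(H,\alpha,\beta)$-secant field} for $\bp$ is a map $\bV:[-1,1]^2\to\mathbb R^K$ that satisfies $\bV(x,y)=\bV(y,x)$, is $H$-Lipschitz for the two maximum norms, and obeys
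\begin{equation}\label{eq:field}
\ip{\bV(x,y)}{\bp(y)-\bp(x)}\ge y-x\quad(x\le y),\qquad \norm{\bV(x,x)}_\infty\le\alpha+\beta|x|.
\end{equation}
\end{definition}

For $\brho,\btau\in\D_r$, put $x_i=\Tr(\bP_i\brho)$ and $y_i=\Tr(\bP_i\btau)$. We measure the evidence for $\btau$ against $\brho$ by
\[
T(\brho,\btau)=\sum_{i=1}^M(y_i-x_i)\ip{\bV(x_i,y_i)}{\bm e_{Z_i}-\frac{\bp(x_i)+\bp(y_i)}2}=-T(\btau,\brho).
\]
Since $T$ is continuous and $\D_r$ is compact, we may define
\begin{equation}\label{eq:decoder}
\widehat\brho\in\argmin_{\brho\in\D_r}\ \max_{\btau\in\D_r}T(\brho,\btau).
\end{equation}
This use of antisymmetric comparisons follows the $\rho$-estimators of \cite{bbs}. For a mean-preserving quantizer, the vector of levels is a constant secant field, and \eqref{eq:decoder} is then the least-squares estimator of \cite{chy}.

\begin{theorem}\label{thm:decoder}
Suppose that $\bp$ has an $(H,\alpha,\beta)$-secant field and that $s\ge C_2H^2L^4$, where $C_2$ is a sufficiently large absolute constant. For every $\brs\in\D_r$, with probability at least $1-d^{-10}$, every solution of \eqref{eq:decoder} satisfies
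\[
\norm{\widehat\brho-\brs}_\F\lesssim d\sqrt{\frac rM}\left(\alpha+\beta\sqrt{\frac Ld}\right)+2^{-M}.
\]
\end{theorem}

The proof appears in Section~\ref{pf:decoder}. Only the diagonal of $\bV$ enters the error. Away from the diagonal, the field may grow with slope nearly $\sqrt s$, which allows different folds of the curve to lie only about $s^{-1/2}$ apart.

\subsection{SpiralQuant and recovery guarantees}

Let $K\ge4$ and $J=K-2$. For sufficiently small absolute constants $c_0,c_2>0$, set
\begin{equation}\label{eq:param}
\Lambda=\Bigl\lfloor\frac{c_2\sqrt s}{KL^2}\Bigr\rfloor,\quad G=\min\{\Lambda,\lceil1000\sqrt\ell\,\rceil\},\quad\eta=\frac{8L}{\Lambda^J},\quad h_0=\frac1{c_0\sqrt\ell}+\eta\sqrt{\frac Ld}.
\end{equation}
We start from the hyperbolic coordinate of \cite{chy}, with a different scale:
\[
h(x)=\sqrt{h_0^2+\eta^2x^2},\qquad\theta(x)=\int_{-1}^x\frac{dt}{h(t)}.
\]
Let $\tri:\mathbb Z\to\mathbb Z$ be the $2G$-periodic sequence that begins $0,1,\dots,G-1,G-1,\dots,1,0$ at index $0$. The digits of the reflected Gray code in base $G$ are
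\[
\Gamma_j(k)=\tri(\lfloor k/G^j\rfloor),\qquad j=0,\dots,J-1.
\]
Linear interpolation extends each $\Gamma_j$ to a $1$-Lipschitz function on $\mathbb R$. The finest digit sets the radius of a spiral,
\[
R(y)=1+\frac{\Gamma_0(\theta(y))}G,\qquad\zeta(y)=R(y)e^{\ii\kappa\theta(y)},\qquad\kappa=10^{-3}.
\]
\textit{SpiralQuant} is the quantizer with probabilities
\begin{equation}\label{eq:spiral}
q_j(y)=\frac{\Gamma_j(\theta(y))}{2JG}\quad(1\le j<J),\qquad q_J(y)=\frac{2+\operatorname{Re}\zeta(y)}{16},\qquad q_{J+1}(y)=\frac{2+\operatorname{Im}\zeta(y)}{16}.
\end{equation}
These numbers are nonnegative and sum to at most one, and $q_0$ takes the remaining mass. The digits separate distant inputs. The rotation keeps the curve moving where a digit reverses direction, so that shot noise does not erase the local information there.

For $K=2$ we use instead
\begin{equation}\label{eq:onebit}
q_1(y)=\frac12+\frac{\arsinh(y/\sqrt\nu)}{2\arsinh(1/\sqrt\nu)},\qquad q_0=1-q_1,\qquad\nu=\frac1\ell+\frac1d.
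\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_3$ with the following property. Suppose that $K=2$ or $K\ge4$, and that $s\ge C_3K^2L^6$. Then the above quantizer has a secant field such that, for every $\brs\in\D_r$, with probability at least $1-d^{-10}$,
\begin{equation}\label{eq:upper}
\norm{\widehat\brho-\brs}_\F\le C_3\chi_K\,d\sqrt{\frac rN}+\left(\frac{C_3K^2L^4}s\right)^{(K-1)/2},
\end{equation}
where $\chi_K=1$ for $K\ge4$ and $\chi_2=\log d$.
\end{theorem}

We prove this in Section~\ref{pf:upper}. Every alphabet size $K=2^b$ is covered. For fixed $b$, the bounds \eqref{eq:lower} and \eqref{eq:upper} agree up to a power of $\log M$ whenever $d\sqrt{r/N}+s^{-(K-1)/2}\le r^{-1/2}$.

\begin{remark}
\textit{One and two bits.} Let $s\ge16C_3L^6$. Two bits give error $\mathcal O(d\sqrt{r/N})$ for all $\ell\lesssim ds^2/L^{12}$, which includes every $\ell\le d$. For $\ell\le d$, one bit loses at most a factor $\mathcal O(L^2)$. By comparison, a mean-preserving bit carries only as much information as a single shot \cite[Remark~1]{chy}.
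\end{remark}

\section{The Optimal Bit--Shot Tradeoff}\label{sec:tradeoff}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together locate the response length at which quantization stops affecting the error order.

\begin{corollary}\label{cor:bits}
Fix $C_\star\ge C_3+1$, and let $b_\star$ be the least $b\ge1$ with $\risk_{2^b}\le C_\star d\sqrt{r/N}$. There is a constant $C_4$, depending only on $C_\star$, such that if $s\ge C_4\log^{12}N$ and $N\ge C_4r^2d^2$, then
\[
\log_2(2+\lambda)-1\le b_\star\le\log_2(2+\lambda)+2,\qquad\text{where}\quad\lambda=\frac{\log_+(\ell/d)}{\log s}.
\]
\end{corollary}

The proof is in Section~\ref{pf:bits}. As an illustration of the theorems, take pure states, $M\asymp d^{3/2}$ and $\ell=d^3$, so that the unquantized error has order $d^{-5/4}$. Two bits leave an error of order at least $d^{-3/4}$, while three bits suffice for large $d$. Adjacent rounding needs $\log_2d-\mathcal O(1)$ bits.

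\begin{remark}
\textit{The cost of mean preservation.} Any common $K$-level quantizer $\bq$ can be simulated by a mean-preserving one with $2K+2$ levels. Choose distinct $a_0,\dots,a_{K-1}\in(1-1/\ell,1)$. For $|y|\le1-1/\ell$, draw $Z\sim\bq(y)$ and output $\pm a_Z$ with probabilities $(1\pm y/a_Z)/2$. For other $y$, round without bias to $\pm1$. The only batch averages in the second range are $\pm1$. The decoder learns these exactly and can draw $Z$ itself. Thus mean preservation costs at most two bits, and the loss in Theorem~\ref{thm:adjacent} is due to adjacency.
\end{remark}

\section{Proofs of Main Results}

We use symmetrization, Dudley's entropy bound, Hoeffding's inequality, sphere nets and the norm bound for random sign matrices in their textbook forms \cite{vershynin}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We begin with a version of Fano's inequality that also applies to very small families.

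\begin{lemma}\label{lem:fano}
Let $m\ge1$ and $\Omega\subset\{\pm1\}^m$ with $|\Omega|\ge2^{3m/4}$. Suppose that the states $\brho_\omega\in\D_r$, $\omega\in\Omega$, satisfy $\norm{\brho_\omega-\brho_{\omega'}}_\F^2\ge\varepsilon^2\Ham(\omega,\omega')/m$. Suppose also that, under each of them, the law of $(\bP_1,Z_1)$ has Kullback--Leibler (KL) divergence at most $m/(40M)$ from one fixed law $\mu$. Then $\risk(\bq)\ge\varepsilon/7$.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly from $\Omega$, and let $\pi$ be the probability that a given decoder has error at most $\varepsilon/7$. The indices compatible with a fixed output are within Hamming distance $4m/49<m/10$ of one another, so there are at most $2^{m/2}$ of them. If the data came from $\mu^{\otimes M}$ independently of $\omega$, the success probability would therefore be at most $2^{-m/4}$. Data processing gives
\[
\frac m{40}\ge\pi\,\frac{m\log2}4+\pi\log\pi+(1-\pi)\log(1-\pi).
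\]
For $\pi\ge0.99$ the right side exceeds $0.17m-0.06>m/40$, a contradiction.
\end{proof}

The next lemma turns one confusable pair of scalars into a hard family of states.

\begin{lemma}\label{lem:pair}
Let $\gamma=(80s)^{-1/2}$. If $0\le x-\delta<x+\delta\le1/11$ and $\Hel(\bp(x-\delta),\bp(x+\delta))\le\gamma$, then $\risk(\bq)\gtrsim\min\{\delta,r^{-1/2}\}$.
\end{lemma}

\begin{proof}
Write $\bp^\pm=\bp(x\pm\delta)$ and let $\overline{\bp}$ be their average. Bounding KL divergence by $\chi^2$ divergence,
\[
\mathrm{KL}(\bp^\pm\,\|\,\overline{\bp})\le\sum_z\frac{(p_z^+-p_z^-)^2}{2(p_z^++p_z^-)}\le\gamma^2.
\]
In the families below, every Pauli coefficient either is constant over the family or takes only the values $x\pm\delta$. We define $\mu$ by using $\overline{\bp}$ at settings of the second kind and the common message law at all others.

\textit{Case $r=1$.} Take the pure qubit states with Bloch vectors $(x+\delta,x-\delta,w)$ and $(x-\delta,x+\delta,w)$, where $w\ge0$ normalizes the vectors. Tensor each with $|0\rangle\langle0|^{\otimes(n-1)}$. The resulting states differ at $d$ of the $d^2$ settings and are at distance $2\delta$. The divergence from $\mu$ is at most $\gamma^2/d\le1/(40M)$, so Lemma~\ref{lem:fano} applies with $m=1$.

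\textit{Case $r\ge2$.} Let $r'$ be the largest power of two not exceeding $r$. Let $m=2^k$ be the largest power of two not exceeding $\min\{r'/2,(22\delta)^{-2}\}$; this minimum is at least one. Index $\omega\in\{\pm1\}^m$ by $u\in\{0,1\}^k$, write $\bm\sigma_z^u=\bigotimes_j\bm\sigma_z^{u_j}$, and set
\[
\bm F_\omega=\frac1m\sum_u(x+\delta\omega_u)\bm\sigma_z^u=x|0\rangle\langle0|+\frac\delta{\sqrt m}\diag(\widehat\omega).
\]
Here $\widehat\omega$ is the orthonormal Walsh--Hadamard transform, so $\norm{\widehat\omega}_2^2=m$.

To obtain positive matrices, we need one majorant that works for many $\omega$. We find it by a pigeonhole argument in the style of Spencer \cite{spencer}. The integers $t_v=\lfloor|\widehat\omega_v|/10\rfloor$ satisfy $\sum_vt_v\le m/100$. The number of such vectors is at most
\[
\sum_{\bm t\in\mathbb Z_{\ge0}^m}100^{m/100-\sum_vt_v}=\Bigl(100^{1/100}\cdot\frac{100}{99}\Bigr)^m<2^{m/4}.
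\]
Hence one vector $\bm t$ is shared by a set $\Omega$ of at least $2^{3m/4}$ sign patterns. The matrix $x|0\rangle\langle0|+10\delta m^{-1/2}\diag(t_v+1)$ dominates $\pm\bm F_\omega$ for all $\omega\in\Omega$, and its trace is at most $1/11+10.1/22<1$. Add a multiple of the identity to obtain a matrix $\bm E$ of trace one. Then
\[
\brho_\omega=\frac{\bI_2\otimes\bm E+\bm\sigma_z\otimes\bm F_\omega}2\otimes\frac{\bI_{r'/(2m)}}{r'/(2m)}\otimes|0\rangle\langle0|^{\otimes(n-\log_2r')}
\]
belongs to $\D_r$ for $\omega\in\Omega$.

For each $u$, the $d/r'$ settings $\bm\sigma_z\otimes\bm\sigma_z^u\otimes\bI\otimes\bm\sigma_z^v$ have coefficient $x+\delta\omega_u$. No other coefficient depends on $\omega$. The divergence from $\mu$ is thus at most $m\gamma^2/(r'd)\le m/(40M)$, and
\[
\norm{\brho_\omega-\brho_{\omega'}}_\F^2=\frac{4\delta^2}{r'}\Ham(\omega,\omega').
\]
Lemma~\ref{lem:fano} applies with $\varepsilon^2=4\delta^2m/r'\gtrsim\min\{\delta^2,1/r\}$.
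\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat the two terms separately.

\textit{Quantization.} The vectors $\sqrt{\bp(x)}$ lie on the unit sphere of $\mathbb R^K$. If points of this sphere have pairwise distances above $\gamma$, the balls of radius $\gamma/2$ around them are disjoint and lie in a spherical shell. Comparing volumes, their number is at most
\[
\frac{(1+\gamma/2)^K-(1-\gamma/2)^K}{(\gamma/2)^K}\le2K(1+2/\gamma)^{K-1}\le(12/\gamma)^{K-1}.
\]
Among $\lfloor(12/\gamma)^{K-1}\rfloor+1$ equally spaced points spanning $[0,1/11]$, two must therefore satisfy the hypothesis of Lemma~\ref{lem:pair}, with $\delta\ge(\gamma/12)^{K-1}/22$. This gives the second term with $C_1=144\cdot80$.

\textit{Shot noise.} Let $r'$ now be the largest power of two not exceeding $\min\{r,d/2\}$, so $r'\ge r/2$. Let $\brho_0$ be the tensor product of $\bI_{r'}/r'$ with copies of the pure qubit state with Bloch vector $(1,1,1)/\sqrt3$. Its nonidentity Pauli coefficients have modulus at most $1/\sqrt3$.

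Put $m=(d-r')r'$, and let $\Omega$ consist of the $(d-r')\times r'$ sign matrices of operator norm at most $C\sqrt d$. For large $C$ we have $|\Omega|\ge0.9\cdot2^m\ge2^{3m/4}$. Let $\bA=a\omega$, where $a^2=\min\{1/(C^2d),dr'^2/(60N)\}$. In an orthonormal basis whose first $r'$ vectors span the range of $\brho_0$, define
\[
\brho_\omega=\frac1{2r'}\left[\bI+\begin{pmatrix}(\bI-\bA^\dagger\bA)^{1/2}&\bA^\dagger\\ \bA&-(\bI-\bA\bA^\dagger)^{1/2}\end{pmatrix}\right].
\]
The block matrix is a Hermitian unitary of trace $2r'-d$, so $\brho_\omega\in\D_r$. The off-diagonal blocks give $\norm{\brho_\omega-\brho_{\omega'}}_\F^2\ge2a^2\Ham(\omega,\omega')/r'^2$. The inequality $1-\sqrt{1-t^2}\le t$ on $[0,1]$ gives $\norm{\brho_\omega-\brho_0}_\F^2\le a^2m/r'^2$.

The KL divergence between signs with means $x$ and $x_0$ is at most $(x-x_0)^2/(1-x_0^2)$. Even before quantization, one batch therefore has divergence at most $3\ell a^2m/(2dr'^2)\le m/(40M)$ from its law under $\brho_0$. Lemma~\ref{lem:fano} applies with $\varepsilon^2=2a^2m/r'^2\gtrsim\min\{1/r,rd^2/N\}$.
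\end{proof}

\subsection{Proof of Theorem~\ref{thm:adjacent}}\label{pf:adjacent}

\begin{proof}
Let $C$ be large. If $\ell<CK^2\log(2s)$, then $\ell\lesssim K^2d$. In that case $1/(K\sqrt s)\lesssim d\sqrt{r/N}$, and Theorem~\ref{thm:lower} suffices. So assume $\ell\ge CK^2\log(2s)$.

Some grid cell, of length $w'$, contains an interval $I\subset[0,1/11]$ of length $w=1/(11K)$. Let $x$ be the center of $I$, and put $\delta=\gamma w/8$ and $x_\pm=x\pm\delta$. The two nonzero entries of $\bq(x_\pm)$ are at least $w/(4w')$, and each changes by $2\delta/w'$ between $x_-$ and $x_+$. Hence
\[
\Hel(\bq(x_-),\bq(x_+))^2\le\frac{8\delta^2}{ww'}\le\frac{\gamma^2}4.
\]

Let $\widetilde{\bq}$ be the affine function that agrees with $\bq$ on the cell. Then $\Ee_{x_\pm}\widetilde{\bq}(\overline Y)=\bq(x_\pm)$ and $\norm{\widetilde{\bq}(y)}_1\le1+2|y-x_\pm|/w$. By Hoeffding's inequality, $\overline Y\notin I$ has probability at most $\pi=2e^{-\ell w^2/32}$. Cauchy--Schwarz now gives
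\[
\norm{\bp(x_\pm)-\bq(x_\pm)}_1\le\Ee_{x_\pm}\Bigl[\Bigl(2+\frac{2|\overline Y-x_\pm|}w\Bigr)\bm 1_{\{\overline Y\notin I\}}\Bigr]\le2\pi+\frac{2\sqrt\pi}{w\sqrt\ell}\le\frac{\gamma^2}{16}.
\]
Since $\Hel^2$ is at most the $\ell_1$ distance, the triangle inequality yields $\Hel(\bp(x_-),\bp(x_+))\le\gamma$. Apply Lemma~\ref{lem:pair}, and combine it with the shot-noise term of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decoder}}\label{pf:decoder}

Let $\mathcal U$ be the set of Hermitian $\bDelta$ with $\norm\bDelta_\F\le1$ and $\norm\bDelta_*\le\sqrt{2r}$. The following lemma extends the chaining proof of restricted isometry \cite{rv,liu} from squares to random functions of quadratic growth. Its covering step is the multiplicative-weights argument from online state learning \cite{aaronson}.

\begin{lemma}\label{lem:chain}
Let $(\bP_i,f_i)$, $i\le M$, be independent and identically distributed, with $\bP_i$ uniform. Assume that the functions $f_i:\mathbb R\to\mathbb R$ satisfy $f_i(0)=0$ and $|f_i(a)-f_i(a')|\le(|a|+|a'|)|a-a'|$. If $M\ge3$ and $s\ge L^4$, then with probability at least $1-M^{-13}$,
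\[
X:=\sup_{\bDelta\in\mathcal U}\Bigl|\sum_{i=1}^M\bigl[f_i(\Tr(\bP_i\bDelta))-\Ee f_i(\Tr(\bP_i\bDelta))\bigr]\Bigr|\lesssim\frac Md\cdot\frac{L^2}{\sqrt s}.
\]
\end{lemma}

\begin{proof}
\textit{Covering.} Let $\brho$ be a state on $n+1$ qubits, and let $0<t\le1$. Start with $\bm H=\bm0$. As long as some signed Pauli matrix $\bm O$ satisfies $\Tr[\bm O(\brho-e^{\bm H}/\Tr e^{\bm H})]>t$, add $t\bm O/2$ to $\bm H$. The potential $\log\Tr e^{\bm H}-\Tr(\brho\bm H)$ is nonnegative and starts at $\log(2d)$. By the Golden--Thompson inequality and $e^{t\bm O/2}\preceq(1+t^2/4)\bI+t\bm O/2$, each step lowers it by at least $t^2/4$.

Thus all Pauli coefficients of $\brho$ are approximated within $t$ by one of at most $(8d^2+1)^{4\log(2d)/t^2}$ states. For $\bDelta\in\mathcal U$, split $\bDelta/\sqrt{2r}=\bDelta_+-\bDelta_-$ into positive and negative parts. Complete $\diag(\bDelta_+,\bDelta_-)$ to a state by adding a multiple of the identity. The coefficient of this state at $\bm\sigma_z\otimes\bP$ is $\Tr(\bP\bDelta)/\sqrt{2r}$. It follows that $\mathcal U$ has a $t$-net of log-cardinality $\mathcal O(rL^2/t^2)$ in the norm $\norm\bDelta_{\mathcal P}=\max_{\bP}|\Tr(\bP\bDelta)|$.

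\textit{Expectation.} Put $S=\sup_{\mathcal U}\sum_i\Tr(\bP_i\bDelta)^2$. Then
\[
\Bigl(\sum_i\bigl[f_i(\Tr(\bP_i\bDelta))-f_i(\Tr(\bP_i\bDelta'))\bigr]^2\Bigr)^{1/2}\le2\sqrt S\,\norm{\bDelta-\bDelta'}_{\mathcal P}.
\]
Symmetrize, and replace $\mathcal U$ by a net of radius $\sqrt{r/M}$. By Cauchy--Schwarz, this changes the Rademacher sum by at most $2\sqrt{rS}$. Dudley's bound on the net gives
\[
\Ee X\lesssim\Ee\sqrt S\,\Bigl(\sqrt rL+\int_{\sqrt{r/M}}^{2\sqrt{2r}}\frac{\sqrt rL}t\,dt\Bigr)\lesssim L^2\sqrt{r\,\Ee S}.
\]
The choice $f_i(a)=a^2$ shows that $\Ee S\le M/d+CL^2\sqrt{r\,\Ee S}$. Since $s\ge L^4$, we get $\Ee S\lesssim M/d$. Hence $\Ee X\lesssim L^2\sqrt{rM/d}=(M/d)L^2/\sqrt s$ for all admissible $f_i$.

\textit{Concentration.} The centered summands are bounded by $U=4r$, and their variances sum to at most $v=2rM/d$. Talagrand's inequality, in the form of \cite{bousquet}, gives $X\lesssim\Ee X+\sqrt{vt}+Ut$ with probability at least $1-e^{-t}$. Take $t=13L$.
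\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
Let $x_i=\Tr(\bP_i\brs)$, and let $[\,\cdot\,]$ denote clipping to $[-1,1]$. Define
\[
\xi_i=\ip{\bV(x_i,x_i)}{\bm e_{Z_i}-\bp(x_i)},\qquad f_i(a)=a\ip{\bV(x_i,[x_i+a])-\bV(x_i,x_i)}{\bm e_{Z_i}-\bp(x_i)}.
\]
Both have mean zero given $\bP_i$. For $\btau\in\D_r$, write $\delta_i=\Tr(\bP_i(\btau-\brs))$ and $\varepsilon=\norm{\btau-\brs}_\F$. By \eqref{eq:field},
\begin{equation}\label{eq:split}
T(\brs,\btau)\le-\frac12\sum_i\delta_i^2+\sum_if_i(\delta_i)+\sum_i\xi_i\delta_i.
\end{equation}
We bound the three sums uniformly in $\btau$.

First, Lemma~\ref{lem:chain} applied to $a\mapsto a^2$ gives
\begin{equation}\label{eq:rip}
\sup_{\bDelta\in\mathcal U}\Bigl|\sum_i\Tr(\bP_i\bDelta)^2-\frac Md\norm\bDelta_\F^2\Bigr|\le\frac M{2d}.
\end{equation}
As $\btau-\brs$ has rank at most $2r$, this implies $\sum_i\delta_i^2\ge M\varepsilon^2/(2d)$.

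Second, $f_i(a)$ is $a$ times a $2H$-Lipschitz function that vanishes at zero. Lemma~\ref{lem:chain} therefore applies to $a\mapsto f_i(ta)/(2Ht^2)$ for each $t\in\{2,1,\frac12,\dots,2^{-M}\}$. Choosing the least such $t\ge\varepsilon$ and taking $C_2$ large, we obtain
\[
\sum_if_i(\delta_i)\le\frac M{8d}\bigl(\varepsilon^2+4^{-M}\bigr).
\]

Third, $\sum_i\xi_i\delta_i\le\sqrt{2r}\,\Xi\varepsilon$, where $\Xi=\norm{\sum_i\xi_i\bP_i}_\op$. Condition on settings that satisfy \eqref{eq:rip}. Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'=\alpha\xi_i/(\alpha+\beta|x_i|)$. Each part is centered and independent across $i$, with $|\xi_i'|\le2\alpha$ and $|\xi_i''|\le2\beta|x_i|$.

For a unit vector $\bm u$, \eqref{eq:rip} gives $\sum_i(\bm u^\dagger\bP_i\bm u)^2\le2M/d$. As in \cite{cp}, Hoeffding's inequality and a $1/4$-net with at most $9^{2d}$ points then show that $\norm{\sum_i\xi_i'\bP_i}_\op\lesssim\alpha\sqrt M$, except with probability $d^{-12}$.

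Since $\brs\in\mathcal U$, we also have $v:=4\beta^2\sum_ix_i^2\le8\beta^2M/d$. The matrix Hoeffding inequality \cite[Theorem~1.3]{tropp} bounds the probability that $\norm{\sum_i\xi_i''\bP_i}_\op\ge t$ by $2de^{-t^2/(8v)}$. Outside a further event of probability $d^{-12}$, we conclude that
\[
\Xi\lesssim\sqrt M\bigl(\alpha+\beta\sqrt{L/d}\bigr).
\]

The total failure probability is at most $(M+3)M^{-13}+2d^{-12}\le d^{-10}$. On the complementary event, \eqref{eq:split} and the arithmetic--geometric mean inequality give
\[
T(\brs,\btau)\le-\frac M{16d}\norm{\btau-\brs}_\F^2+E\quad\text{for all }\btau\in\D_r,\qquad E=\frac{8rd\,\Xi^2}M+\frac M{8d}4^{-M}.
\]
By antisymmetry and the definition of $\widehat\brho$,
\[
\frac M{16d}\norm{\widehat\brho-\brs}_\F^2-E\le T(\widehat\brho,\brs)\le\max_{\btau}T(\widehat\brho,\btau)\le\max_{\btau}T(\brs,\btau)\le E.
\]
Hence $\norm{\widehat\brho-\brs}_\F\lesssim d\sqrt r\,\Xi/M+2^{-M}$, as required.
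\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Let $K\ge4$ until the last step. For $C_3$ large, the hypothesis gives $\Lambda\ge1000L$. It follows that
\begin{equation}\label{eq:facts}
1000\le G\le1001\sqrt\ell,\qquad\eta\le\frac1{100G^{J-1}}\le\frac1{100G},\qquad\frac1{h_0\sqrt\ell}\le c_0,\qquad\theta(1)\le G^J-1.
\end{equation}
Only the last inequality needs an argument. If $G=\Lambda$, then $\theta(1)=(2/\eta)\arsinh(\eta/h_0)\le(2/\eta)\arsinh\sqrt d\le4L/\eta=G^J/2$. Otherwise, $\theta(1)\le2/h_0\le2c_0\sqrt\ell\le G-1$. We will also use that $h$ is $\eta$-Lipschitz.

The proof has three parts: a separation property of the Gray code, control of the smoothing caused by shot noise, and the construction of the secant field.

\begin{lemma}\label{lem:gray}
Let $I=[k_1,k_2]$ and $I'=[k_3,k_4]$ be subintervals of $[0,G^J-1]$ with integer endpoints. Suppose that $g=k_3-k_2\ge1$ and that both lengths are at most $g/4$. Then there are a digit $j<J$ and a sign $\varsigma$ such that
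\[
\varsigma\bigl(\Gamma_j(t')-\Gamma_j(t)\bigr)\ge1\qquad\text{for all }t\in I,\ t'\in I'.
\]
If $j=0$, the left side is also at least $g/2$.
\end{lemma}

\begin{proof}
By interpolation, it suffices to consider integers $t,t'$. Let $j$ be the largest index for which $D=\lfloor k_3/G^j\rfloor-\lfloor k_2/G^j\rfloor$ is positive. Then $k_2$ and $k_3$ lie in one block $\{aG^{j+1},\dots,(a+1)G^{j+1}-1\}$. Replacing $\Gamma_j$ by $G-1-\Gamma_j$ if necessary, we may assume that it rises from $0$ to $G-1$ on this block. In particular, $\Gamma_j(k_3)-\Gamma_j(k_2)=D$.

The sequence $\Gamma_j$ is symmetric about $aG^{j+1}-\frac12$ and about $(a+1)G^{j+1}-\frac12$. Put $u=\lfloor g/(4G^j)\rfloor$. By symmetry, $\Gamma_j\le u$ at points of $I$ to the left of the block, and $\Gamma_j\ge G-1-u$ at points of $I'$ to its right. Thus $\Gamma_j\le\Gamma_j(k_2)+u$ on $I$ and $\Gamma_j\ge\Gamma_j(k_3)-u$ on $I'$.

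Since $D\ge\lfloor g/G^j\rfloor\ge4u$, the difference is at least $D/2>0$. Being an integer, it is at least one. For $j=0$ we have $D=g$.
\end{proof}

The response curve is an affine function of the smoothed digits and the smoothed spiral,
\[
\gamma_j(x)=\Ee_x\Gamma_j(\theta(\overline Y)),\qquad z(x)=\Ee_x\zeta(\overline Y).
\]
For Lipschitz $f$, differentiating the binomial law gives
\begin{equation}\label{eq:deriv}
\frac d{dx}\Ee_xf(\overline Y)=\frac\ell2\,\Ee\Bigl[f\Bigl(\frac{S+1}\ell\Bigr)-f\Bigl(\frac{S-1}\ell\Bigr)\Bigr]=\Ee f'(W_x),\qquad W_x=\frac{S+U}\ell.
\end{equation}
Here $S$ is a sum of $\ell-1$ independent signs of mean $x$, and $U$ is independent and uniform on $[-1,1]$. Direct calculation shows that $\Ee(W_x-x)^2\le2/\ell$.

\begin{lemma}\label{lem:smooth}
For sufficiently small $c_0$, the following hold on $[-1,1]$, with $C$ independent of $c_0$.
\begin{enumerate}[(a)]
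\item $|\gamma_j(x)-\Gamma_j(\theta(x))|\le c_0$.
\item $\frac12\le|z(x)|\le2$, and for $x\le y$,
\[
\Bigl|\,|z(y)|-|z(x)|-\bigl(R(y)-R(x)\bigr)\Bigr|\le\frac{Cc_0}G\bigl(1+\theta(y)-\theta(x)\bigr).
\]
\item $|z'(x)|\le1/h(x)$.
\item If $|v-x|\le40h(x)$, then $\operatorname{Im}\bigl(e^{-\ii\kappa\theta(x)}z'(v)\bigr)\ge\kappa/(4h(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from $\Ee_x|\theta(\overline Y)-\theta(x)|\le1/(h_0\sqrt\ell)\le c_0$.

(b) The same estimate gives $\Ee_x|R(\overline Y)-R(x)|\le c_0/G$. Since $|\theta''|\le\eta/h_0^2$, replacing $\theta(\overline Y)$ by its linearization at $x$ causes a mean absolute error of at most $\eta c_0^2/2$. Consequently,
\[
\bigl||z(x)|-R(x)\varphi(x)\bigr|\le\frac{2c_0}G,\qquad\varphi(x)=\bigl|\Ee_xe^{\ii\kappa\overline Y/h(x)}\bigr|=(1-u(x))^{\ell/2},
\]
where $u(x)=(1-x^2)\sin^2(\kappa/(\ell h(x)))$. As $\ell u\le c_0^2$, we have $1-c_0^2\le\varphi\le1$. Together with $1\le R\le2$, this gives the bounds on $|z|$. Furthermore, by \eqref{eq:facts},
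\[
|\varphi'|\le\ell|u'|\le\frac2{\ell h^2}+\frac{2\eta}{\ell h^3}\le\Bigl(\frac{2c_0}{\sqrt\ell}+2\eta c_0^2\Bigr)\theta'\le\frac{Cc_0}G\,\theta'.
\]
Since $|R'|\le\theta'/G$, the derivative of $R(\varphi-1)$ is also $\mathcal O(c_0\theta'/G)$. Integrating it from $x$ to $y$ proves (b).

(c) Almost everywhere,
\[
h(w)\zeta'(w)=e^{\ii\kappa\theta(w)}\bigl(G^{-1}\Gamma_0'(\theta(w))+\ii\kappa R(w)\bigr),
\]
and this has modulus at most $3\kappa$. Also,
\begin{equation}\label{eq:ratio}
\Ee\left|\frac{h(x)}{h(W_x)}-1\right|\le\frac\eta{h_0}\Ee|W_x-x|\le2c_0.
\end{equation}
Now apply \eqref{eq:deriv}.

(d) Between $x$ and $v$, the function $h$ stays within a factor two of $h(x)$. Hence $|\theta(v)-\theta(x)|\le80$, and $\psi=\theta(W_v)-\theta(x)$ satisfies $\Ee|\psi|\le81$. Put
\[
X=h(W_v)\operatorname{Im}\bigl(e^{-\ii\kappa\theta(x)}\zeta'(W_v)\bigr)=\kappa R(W_v)\cos(\kappa\psi)+G^{-1}\Gamma_0'(\theta(W_v))\sin(\kappa\psi).
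\]
Then $|X|\le3\kappa$ and $X\ge\kappa(1-3\kappa|\psi|)$, so $\Ee X\ge3\kappa/4$. By \eqref{eq:deriv} and \eqref{eq:ratio},
\[
h(v)\operatorname{Im}\bigl(e^{-\ii\kappa\theta(x)}z'(v)\bigr)=\Ee\Bigl[X\frac{h(v)}{h(W_v)}\Bigr]\ge\frac{3\kappa}4-6\kappa c_0\ge\frac\kappa2.
\]
The claim follows from $h(v)\le2h(x)$.
\end{proof}

For a point of the triangle $\mathcal T=\{(x,y):-1\le x\le y\le1\}$, write
\[
\delta=y-x,\qquad\bar x=\frac{x+y}2,\qquad\bar h=h(\bar x).
\]
For each sign $\varsigma$, define closed subsets of $\mathcal T$ on which a given digit fails to separate $x$ from $y$:
\begin{align*}
\mathcal F_{j,\varsigma}&=\bigl\{\varsigma(\gamma_j(y)-\gamma_j(x))\le\tfrac12\bigr\},\qquad1\le j<J,\\
\mathcal F_{0,\varsigma}&=\bigl\{\varsigma(|z(y)|^2-|z(x)|^2)\le\delta/(20G\bar h)\bigr\}.
\end{align*}
Let $a_{j,\varsigma}(x,y)$ be the distance to $\mathcal F_{j,\varsigma}$ in the maximum norm. Each of these functions is $1$-Lipschitz and vanishes on the diagonal.

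\begin{lemma}\label{lem:sep}
If $\delta\ge40\bar h$, then $a_{j,\varsigma}(x,y)\ge\delta/100$ for some $j$ and $\varsigma$.
\end{lemma}

\begin{proof}
Let $I$ and $I'$ be the closed $\delta/100$-neighborhoods of $x$ and $y$ in $[-1,1]$. We show that $I\times I'$ misses one of the sets $\mathcal F_{j,\varsigma}$. Below, $(x',y')$ ranges over $I\times I'$.

Suppose first that $\eta\delta>\bar h$. On $[\bar x-\delta/4,\bar x+\delta/4]$ we have $h\le2\eta\delta$. Hence $\theta(y')-\theta(x')\ge1/(4\eta)\ge G^{J-1}$. On $[0,G^J-1]$, the top digit $\Gamma_{J-1}$ is nondecreasing and gains one over each interval of length $G^{J-1}$. Lemma~\ref{lem:smooth}(a) gives $\gamma_{J-1}(y')-\gamma_{J-1}(x')\ge1-2c_0>\frac12$. Since $J-1\ge1$, this settles the first case.

Now suppose that $\eta\delta\le\bar h$, and put $t=\delta/\bar h\ge40$. On the convex hull of $I\cup I'$ we have $0.4\bar h\le h\le1.6\bar h$. The intervals $\theta(I)$ and $\theta(I')$ therefore have lengths at most $t/20$ and gap at least $0.6t$. After their endpoints are rounded outward to integers, the lengths are at most $t/10$ and the gap is at least $t/2$. Lemma~\ref{lem:gray} supplies $j$ and $\varsigma$. If $j\ge1$, we conclude as before.

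If $j=0$, then $\varsigma(R(y')-R(x'))\ge t/(4G)$, while $\theta(y')-\theta(x')\le3t$. For small $c_0$, Lemma~\ref{lem:smooth}(b) gives $\varsigma(|z(y')|-|z(x')|)\ge t/(5G)$. As $|z(x')|+|z(y')|\ge1$,
\[
\varsigma\bigl(|z(y')|^2-|z(x')|^2\bigr)\ge\frac t{5G}>\frac{3t}{20G}\ge\frac{y'-x'}{20G\,h((x'+y')/2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{The field.} On $\mathcal T$, set $v_j=a_{j,+}-a_{j,-}$ for $1\le j<J$, and
\[
v_0=\min\{a_{0,+},\bar h\}-\min\{a_{0,-},\bar h\},\qquad w=Gv_0\bigl(z(x)+z(y)\bigr)+\ii\,(80\bar h-\delta)_+\,e^{\ii\kappa\theta(\bar x)}.
\]
Define
\[
\bV=200\bigl(0,\ 2JGv_1,\dots,2JGv_{J-1},\ 16\operatorname{Re}w,\ 16\operatorname{Im}w\bigr),
\]
and extend it symmetrically to the square. The extension preserves the Lipschitz constant.

\textit{Secant inequality.} By \eqref{eq:spiral},
\begin{align*}
\frac{\ip{\bV(x,y)}{\bp(y)-\bp(x)}}{200}
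={}&\sum_{j=1}^{J-1}v_j\bigl(\gamma_j(y)-\gamma_j(x)\bigr)+Gv_0\bigl(|z(y)|^2-|z(x)|^2\bigr)\\
&+(80\bar h-\delta)_+\operatorname{Im}\bigl(e^{-\ii\kappa\theta(\bar x)}(z(y)-z(x))\bigr)\\
\ge{}&\frac12\sum_{j\ge1,\,\varsigma}a_{j,\varsigma}+\frac\delta{20\bar h}\sum_\varsigma\min\{a_{0,\varsigma},\bar h\}+(80\bar h-\delta)_+\frac{\kappa\delta}{4\bar h}.
\end{align*}
For the first two terms we used that $a_{j,\varsigma}$ vanishes on $\mathcal F_{j,\varsigma}$. For the third we integrated Lemma~\ref{lem:smooth}(d), centered at $\bar x$. All three terms are nonnegative. If $\delta\le40\bar h$, the third is at least $\delta/100$. Otherwise, Lemma~\ref{lem:sep} makes the first at least $\delta/200$ or the second at least $\delta/50$. This proves the first inequality in \eqref{eq:field}.

\textit{Lipschitz constant.} Each $v_j$, including $v_0$, is $2$-Lipschitz, and $|v_0|\le\bar h$. Where $v_0\ne0$, the point lies outside some $\mathcal F_{0,\varsigma}$. Since $|z|\le2$, this forces $\delta\le80G\bar h$. Then $\eta G\le1/100$ gives $h(x),h(y)\ge\bar h/2$. By Lemma~\ref{lem:smooth}(c),
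\[
|v_0|\bigl(|z'(x)|+|z'(y)|\bigr)\le4\qquad\text{throughout }\mathcal T.
\]
The product rule along segments of $\mathcal T$ now shows that the first term of $w$ is $12G$-Lipschitz. In the second term, the amplitude is $3$-Lipschitz and at most $80\bar h$, and the phase changes at rate at most $\kappa/\bar h$. That term is therefore $4$-Lipschitz. Altogether, we may take $H\lesssim KG\le K\Lambda$.

\textit{Error bound.} On the diagonal, every $v_j$ vanishes and $|w|=80h(x)$. We may therefore take $\alpha\lesssim h_0$ and $\beta\lesssim\eta$. For small $c_2$, the choice of $\Lambda$ ensures $s\ge C_2H^2L^4$. Theorem~\ref{thm:decoder} and \eqref{eq:param} give
\[
\norm{\widehat\brho-\brs}_\F\lesssim d\sqrt{\frac rN}+\frac{L^{3/2}}{\sqrt s\,\Lambda^{K-2}}+2^{-M}\lesssim d\sqrt{\frac rN}+\Lambda^{-(K-1)},
\]
where we used $\Lambda\le\sqrt s/L^2$ and $\Lambda^K\le2^{K\Lambda}\le2^M$. This is \eqref{eq:upper} for large $C_3$.

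\textit{The case $K=2$.} Put $g(x)=\sqrt{x^2+\nu}$ and $A=\arsinh(1/\sqrt\nu)\le2\log d$. By \eqref{eq:onebit}, \eqref{eq:deriv}, Jensen's inequality and $\Ee W_x^2\le2x^2+4/\ell$,
\[
p_1'(x)=\Ee\frac1{2Ag(W_x)}\ge\frac1{2A\sqrt{\nu+\Ee W_x^2}}\ge\frac1{5Ag(x)}.
\]
Since $g\le g(x)+g(y)$ on $[x,y]$, the map $\bV(x,y)=(0,5A(g(x)+g(y)))$ is a $(20L,10A\sqrt\nu,10A)$-secant field. Theorem~\ref{thm:decoder} bounds the error by a constant times $(\log d)\,d\sqrt{r/N}+L^{3/2}/\sqrt s$, which implies \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bits}}\label{pf:bits}

\begin{proof}
Let $K$ be the least power of two with $K\ge4+2\lambda$. Then $K\le4(2+\lambda)\lesssim\log N$. For large $C_4$, we have $s\ge C_3K^2L^6$ and $C_3K^2L^4\le\sqrt s$. The second term of \eqref{eq:upper} is then at most
\[
s^{-(K-1)/4}\le s^{-(1+\lambda)/2}\le\sqrt{\frac d{\ell s}}=d\sqrt{\frac rN}.
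\]
Since $d^{-10}<0.01$, this proves the upper bound on $b_\star$.

Conversely, suppose that $\risk_K\le C_\star d\sqrt{r/N}$. The condition on $N$ makes the right side smaller than $c_1r^{-1/2}$. Theorem~\ref{thm:lower} then gives
\[
s^{2(K-1)}\ge(C_1s)^{K-1}\ge\Bigl(\frac{c_1}{C_\star}\Bigr)^2\frac{s\ell}d\ge\frac\ell d
\]
for large $C_4$. Hence $K\ge1+\lambda/2$, which is the lower bound.
\end{proof}

\section{Conclusion}

For a common scalar quantizer with a fixed number of bits, the quantization error in low-rank Pauli tomography is $(rd/M)^{(K-1)/2}$ up to logarithmic factors, in the range where Theorems~\ref{thm:lower} and~\ref{thm:upper} meet. Under the conditions of Corollary~\ref{cor:bits}, the number of bits needed to match unquantized accuracy is determined up to an additive constant. For large $\ell/d$, it is exponentially smaller than the number that adjacent rounding requires. Three questions remain open: the exact logarithmic factors in the quantization term, the rate for $K=3$ at general $\ell$, and whether a polynomial-time decoder can attain \eqref{eq:upper}.

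\end{document}
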